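# A Calculus-Free Proof of Convergence for the Damped Subspace Update of OPINE

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal iteration computes the leading subspace of a proper orthogonal decomposition (POD), and it is easy to analyze because it acts linearly on graph coordinates. The OPINE method of Ouyang, Ke, and Wang (2026) damps this iteration by averaging the old basis with an aligned new one, which destroys the linearity. Their proof of local convergence recovers it to first order by expanding inverse matrix square roots and a polar factor. We prove the full theorem without any expansion. The linearization error is given by an exact product, and we bound it using only the fact that the overlap matrix of two aligned bases is symmetric and positive semidefinite. The proof also gives absolute constants and shows that the error is cubic, improving the original quadratic bound.

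## 1 Introduction

The leading POD modes of a dataset span the dominant eigenspace of its covariance. Any nearby subspace is the graph of a matrix $T$ over this eigenspace, and $\|T\|$ is the tangent of the largest angle between the two. A step of orthogonal iteration multiplies $T$ by diagonal matrices on the left and right, so its convergence rate can be read off at once.

OPINE (Ouyang et al., 2026) takes only a fraction $\alpha$ of this step. It rotates the new orthonormal basis to match the old one and then averages them. Theorem 1 of that paper shows that averaging the bases agrees to first order with averaging their graph coordinates, and hence that the update converges locally. Its proof writes both bases as functions of $T$, expands their normalizations and the rotation between them, and obtains the constants from smoothness.

Our key idea is that none of these matrices has to be computed. The two averages differ by an exact product whose main factor is the component, along the eigenspace, of the difference of the two bases. Alignment makes this difference orthogonal to the sum of the bases, like the diagonals of a rhombus. The sum lies near the eigenspace, so the difference has almost no component along it. The paper contributes the following:

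- **Proof:** a complete proof of the theorem by matrix multiplication and norm inequalities, with no matrix functions, Taylor expansions, or continuity arguments (Section 4);
- **Constants:** a linearization valid for $\|T\|\le 1/2$ with error at most $4\|T\|^3$, for all dimensions, spectral gaps, and damping parameters (Theorem 1), and as a by-product convergence from this whole neighborhood (Appendix A).

## 2 Related Work

We draw on work on damped iteration, on averages of aligned bases, and on the geometry of two subspaces.

**Damped orthogonal iteration.** The undamped iteration is classical (Golub & Van Loan, 2013, Sec. 8.2.4). The damped update and its convergence theorem are due to Ouyang et al. (2026, Appendix A), whose proof is the only earlier one we know. We keep their coordinates, their use of Procrustes uniqueness to show independence of the basis, and their final induction. We replace the linearization, which is the main step.

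**Averaging aligned bases.** The optimal rotation between two bases solves the orthogonal Procrustes problem (Schönemann, 1966). Charisopoulos et al. (2021) average bases aligned in this way for distributed eigenspace estimation. Their analysis also uses local expansions, together with a perturbation result stating that a change of reference basis affects the alignment only at second order. Our argument needs no such result.

**Geometry of two subspaces.** Zhu & Knyazev (2013) relate graph coordinates to tangents of principal angles. The orthogonality of the sum and difference of aligned bases is well known, and it underlies the block reflectors of Schreiber & Parlett (1988). Our product identity is the usual formula for the covariance of two variables on a two-point probability space. The contribution here is to combine these two elementary facts.

## 3 Method

Section 3.1 recalls the update, and Section 3.2 records what we need about the alignment. Throughout, $C\in\mathbb R^{N\times N}$ is symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$ and $\lambda_K>\lambda_{K+1}$.

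### 3.1 Subspace Update

Let $Q\in\mathbb R^{N\times K}$ have orthonormal columns, and let $\operatorname{qf}$ denote the orthonormal factor in a thin QR factorization. Put $\widetilde Q=\operatorname{qf}(CQ)$ and take an SVD $\widetilde Q^\top Q=U_R\Sigma V_R^\top$. For $\alpha\in(0,1]$, the update is

$$
W=\widetilde Q\,U_RV_R^\top,\qquad Y=(1-\alpha)Q+\alpha W,\qquad \Phi_\alpha(Q)=\operatorname{qf}(Y).
\tag{1}
$$

Thus $W$ has orthonormal columns, and $CQ=WG$ for some $K\times K$ matrix $G$.

### 3.2 Alignment

By Eq. 1, the overlap matrix $H=Q^\top W$ equals $V_R\Sigma V_R^\top$, so

$$
H=H^\top\succeq0.
\tag{2}
$$

If $H$ is invertible, then $W$ is the unique orthonormal basis of its span that is closest to $Q$. Indeed, every orthogonal $\Omega\ne I$ gives

$$
\|W\Omega-Q\|_F^2-\|W-Q\|_F^2=\operatorname{tr}\bigl[(I-\Omega)^\top H(I-\Omega)\bigr]>0 .
$$

## 4 Analysis of the Update

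**Notation.** The norm $\|\cdot\|$ is spectral for matrices and Euclidean for vectors. Let $[V_K,V_\perp]$ be an orthogonal matrix of eigenvectors of $C$, with eigenvalue blocks $\Lambda_K$ and $\Lambda_\perp$. The POD subspace is $\operatorname{span}(V_K)$. For $X\in\mathbb R^{N\times K}$, write

$$
X_1=V_K^\top X,\qquad X_2=V_\perp^\top X,\qquad T(X)=X_2X_1^{-1},
$$

where $T(X)$ is defined when $X_1$ is invertible. It depends only on $\operatorname{span}(X)$, and $\|T(X)\|=\|\tan\Theta\|$, where $\Theta$ holds the principal angles from $\operatorname{span}(X)$ to the POD subspace (Zhu & Knyazev, 2013, Theorem 3.1). Finally, put

$$
\gamma=\frac{\lambda_{K+1}}{\lambda_K},\qquad \rho(\alpha)=1-\alpha(1-\gamma)<1,\qquad \mathcal A_\alpha(T)=(1-\alpha)T+\alpha\Lambda_\perp T\Lambda_K^{-1}.
$$

The following statement contains every assertion of Theorem 1 of Ouyang et al. (2026). Their unspecified radius and quadratic error constant become $\varepsilon=1/2$ and $c=2$.

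**Theorem 1 (Local convergence with explicit constants).** *Let $\alpha\in(0,1]$, let $Q$ have orthonormal columns with $Q_1$ invertible, and put $T=T(Q)$ and $\tau=\|T\|$.*

*(a) The span of $\Phi_\alpha(Q)$ is determined by the span of $Q$.*

*(b) We have $\|\mathcal A_\alpha(T)\|\le\rho(\alpha)\tau$. If $\tau\le1/2$, then $T(\Phi_\alpha(Q))$ is defined, and*

$$
\bigl\|T(\Phi_\alpha(Q))-\mathcal A_\alpha(T)\bigr\|\le16\alpha(1-\alpha)\tau^3\le4\tau^3\le2\tau^2 .
$$

*(c) Let $\bar\rho\in(\rho(\alpha),1)$. If $4\tau^2\le\bar\rho-\rho(\alpha)$, then the angles $\Theta_t$ after $t$ updates obey $\|\tan\Theta_t\|\le\bar\rho^{\,t}\|\tan\Theta_0\|$. Exactly one subspace in this neighborhood is fixed by the update, namely $\operatorname{span}(V_K)$.*

**Proof.** *Independence of the basis.* Since $HG=Q^\top CQ\succeq\lambda_KQ_1^\top Q_1\succ0$, both $H$ and $G$ are invertible. Hence $W$ is the unique orthonormal basis of $\operatorname{span}(CQ)$ closest to $Q$. An orthogonal change of basis $Q\mapsto Q\Omega$ preserves this span, and right multiplication by $\Omega$ preserves distances. It therefore sends $W$ to $W\Omega$ and $Y$ to $Y\Omega$, which proves (a).

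*Exact error.* Put $S=T(W)=T(CQ)=\Lambda_\perp T\Lambda_K^{-1}$. Then $\|S\|\le\gamma\tau$, so $\mathcal A_\alpha(T)=(1-\alpha)T+\alpha S$ has norm at most $\rho(\alpha)\tau$. Let $D=Q-W$. Substituting $Q_2=TQ_1$ and $W_2=SW_1$ and multiplying out gives

$$
Y_2-\mathcal A_\alpha(T)\,Y_1=\alpha(1-\alpha)\,(T-S)\,D_1 .
\tag{3}
$$

*Size of the factors.* Let $\tau\le1/2$. The matrices $Q_2=TQ_1$ and $W_2=SW_1$ have norm at most $\tau$, so $\|Y_2\|\le\tau$ and $\|D_2\|\le2\tau$. By Eq. 2,

$$
Y_1^\top Y_1=\bigl[(1-\alpha)^2+\alpha^2\bigr]I+2\alpha(1-\alpha)H-Y_2^\top Y_2\succeq\tfrac12I-\tfrac14I .
$$

Hence $\|Y_1^{-1}\|\le2$ and $\|T(Y)\|\le2\tau$. These bounds also hold for the midpoint $M=(Q+W)/2$, which is the case $\alpha=1/2$. By Eq. 2 again, $M_1^\top D_1+M_2^\top D_2=M^\top D=\tfrac12(H^\top-H)=0$, so

$$
D_1=-T(M)^\top D_2,\qquad \|D_1\|\le4\tau^2 .
\tag{4}
$$

Multiply Eq. 3 on the right by $Y_1^{-1}$. Since $T(\Phi_\alpha(Q))=T(Y)$, the error in (b) is at most $\alpha(1-\alpha)\cdot2\tau\cdot4\tau^2\cdot2$, as claimed.

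*Iteration.* The hypothesis of (c) implies $\tau\le1/2$, so (b) gives

$$
\|T(\Phi_\alpha(Q))\|\le\bigl(\rho(\alpha)+4\tau^2\bigr)\tau\le\bar\rho\,\tau .
$$

The hypothesis is therefore preserved, and the rate follows by induction. The same inequality shows that the span is fixed if and only if $\tau=0$. ∎

The earlier proof first passes to the basis $(V_K+V_\perp T)(I+T^\top T)^{-1/2}$. It identifies the alignment with the polar factor of $(I+S^\top S)^{-1/2}(I+S^\top T)(I+T^\top T)^{-1/2}$, and it then carries second-order remainders through this factor, both bases, their average, and a matrix inverse. Eqs. 3 and 4 replace all of these steps, and they hold directly for the matrices that the algorithm produces.

The exponent three in (b) is optimal. Take $C=\operatorname{diag}(1,0)$, $K=1$, $\alpha=1/2$, and $Q=(\cos\theta,\sin\theta)^\top$ with $0<\theta<\pi/2$. The update bisects the angle, so the new coordinate is $\tan(\theta/2)=\tau/2-\tau^3/8+O(\tau^5)$, whereas $\mathcal A_{1/2}(T)=\tau/2$.

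## 5 Conclusion

The convergence theorem for the OPINE update follows from one product identity and two properties of the overlap matrix. Its positive semidefiniteness keeps the averaged basis well conditioned, and its symmetry makes the difference of the bases orthogonal to their midpoint. Together these facts give the original rate, absolute constants, and the optimal order of the linearization error.

**Limitations and future work.** Like the original theorem, ours concerns a fixed covariance and a starting subspace near the target. We have not optimized the radius $1/2$, and we make no claim about global convergence. We also do not revisit the separate tracking bound of Ouyang et al. (2026, Proposition 2) or study the joint training of their network and basis.

## AI Use Statement

This paper, including its proofs, was written by an AI system. No claim relies on numerical computation.

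## A Convergence from a Fixed Neighborhood

The neighborhood in Theorem 1(c) shrinks as the spectral gap closes. This appendix, which is not needed for Theorem 1, shows that Eq. 4 also gives convergence from a neighborhood independent of the gap and of $\alpha$, with a weaker bound on the rate. For $X$ with $X_1$ invertible, the squared sine of the largest principal angle is

$$
s(X)=\max_{x\ne0}\frac{\|X_2x\|^2}{\|Xx\|^2}=\frac{\|T(X)\|^2}{1+\|T(X)\|^2}.
$$

**Proposition 2 (A basin independent of the gap).** *If $\alpha\in(0,1]$ and $\|T(Q)\|\le1/2$, then*

$$
s(\Phi_\alpha(Q))\le\kappa\,s(Q),\qquad \kappa=1-\tfrac45\alpha(1-\gamma^2)<1 .
$$

*Hence the iterates converge to the POD subspace from every such $Q$, and no other subspace in this neighborhood is fixed.*

**Proof.** We keep the notation of the proof of Theorem 1. Since $\|S\|\le\gamma\tau$ and $\tau\le1/2$,

$$
s(W)\le\frac{\gamma^2\tau^2}{1+\gamma^2\tau^2}=\Bigl(1-\frac{1-\gamma^2}{1+\gamma^2\tau^2}\Bigr)s(Q)\le\Bigl(1-\tfrac45(1-\gamma^2)\Bigr)s(Q).
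$$

Thus $b=(1-\alpha)s(Q)+\alpha s(W)$ satisfies $b\le\kappa\,s(Q)\le1/5$.

Let $x$ be a unit vector. Eq. 4 and $\|T(M)\|\le1$ give $\|D_1x\|\le\|D_2x\|$, so $b\|Dx\|^2\le\|D_2x\|^2$. Expanding the squared norm of a convex combination, first for $Y_2x$ and then for $Yx$, we obtain

$$
\begin{aligned}
\|Y_2x\|^2&=(1-\alpha)\|Q_2x\|^2+\alpha\|W_2x\|^2-\alpha(1-\alpha)\|D_2x\|^2\\
&\le b\bigl(1-\alpha(1-\alpha)\|Dx\|^2\bigr)=b\,\|Yx\|^2 .
\end{aligned}
$$

Therefore $s(\Phi_\alpha(Q))=s(Y)\le\kappa\,s(Q)$. The hypothesis $\|T(Q)\|\le1/2$ is equivalent to $s(Q)\le1/5$, so it is preserved, and induction completes the proof. ∎
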